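# Maximum A Posteriori Inference Beyond the Min-Entropy Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shorvon, Mallmann-Trenn and Watson (2026) showed that a probably approximately correct (PAC) solution to the *maximum a posteriori* (MAP) problem can be certified with $\mathcal O(2^h\log\delta^{-1})$ samples, where $h$ is the min-entropy. They implemented their solver on probabilistic circuits. We prove that on every smooth, decomposable circuit, $2^h$ can be replaced by the growth rate of the set of nearly optimal assignments. This rate exceeds $2^h$ by at most a polynomial factor in the circuit size $s$, and it can be exponentially smaller. Our first solver is deterministic, certifies the exact mode, and gives a polynomial-time approximation scheme for its negative log-probability. Our second reaches any attainable probability $\tau$ in polynomial time, provided that lowering the threshold to $\tau/(2s)$ enlarges the superlevel set only polynomially. For structured circuits and fixed tolerance, a window of $\sqrt{2s}$ suffices. Both exponents, $1$ and $1/2$, are optimal unless NP = RP.

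## 1 Introduction

Must the mode of a distribution be probable in order to be found? Even the best explanation of some evidence typically has a probability $p^*$ that decays exponentially in the number $n$ of query variables. A guarantee that scales with $1/p^*$ therefore says little about large MAP problems.

Some restriction is unavoidable. In probabilistic circuits (PCs) of size $s$, MAP is NP-hard to approximate within $2^{s^c}$ for every $c<1$ (Conaty et al., 2017; Mei et al., 2018). One response is to restrict the model, for instance to constant treewidth and constant cardinalities (de Campos, 2011). Another is to restrict the distribution. De la Higuera and Oncina (2011, 2013) find the most probable string of a probabilistic automaton in time polynomial in $1/p^*$.

Shorvon et al. (2026), henceforth SMW, develop the second approach for any distribution with a sampler and a probability oracle. Write $h=-\log_2p^*$ and $d=n-h$. Their Theorem 1 gives a sound solver $\pi_{\mathrm R}$ that stops within $\mathcal O(2^h\log\delta^{-1})$ samples with probability $1-\delta$. Its worst-case regret after $m$ samples is $d\exp(-\Theta(mp^*))$. They identify these rates as optimal among purely random policies, and $h=\mathcal O(\log n)$ as the condition for tractability.

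We improve the soundness, stopping time and regret guarantees of that theorem for all smooth, decomposable PCs, the model class of SMW's main experiments. There are four contributions. (1) We show that even adaptive oracle policies need $\Omega(2^h)$ calls on every instance, so a better rate must use the model. (2) We give a deterministic solver with $\varepsilon=\delta=0$, whose tractable instances include distributions with $h=\Theta(n)$. (3) We give randomized solvers whose cost depends only on the ratio between the sizes of two superlevel sets. (4) We prove conditional lower bounds that determine the exponent of the required distance between these two levels.

Sect. 2 fixes notation and reviews related work. Sect. 3 states the results, and Sect. 4 applies them to examples. Sects. 5 and 6 discuss limitations and conclude.

## 2 Background

Let $p(q)$ be the probability of $q\in\{0,1\}^n$ given the evidence, with nuisance variables summed out. A solver returns an atom $\hat q$ of mass $\hat p$. Following SMW, we call it *sound* if $\Pr(\hat p\ge(1-\varepsilon)p^*)\ge1-\delta$ on every input. Its *regret* is $\mathbb E\log_2(p^*/\hat p)$.

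**Circuits.** A circuit is a directed acyclic graph with $s$ nodes. Node $v$ computes a nonnegative function $f_v$ of a nonempty set $X_v$ of variables, its *scope*. There are three types of node:

- A *leaf* is a function of one variable.
- A *sum* computes $\theta_1f_{v_1}+\theta_2f_{v_2}$, where $\theta_1,\theta_2\ge0$ and both children have scope $X_v$. The children may coincide.
- A *product* computes $f_{v_1}f_{v_2}$, where the scopes of the children partition $X_v$.

The output node $o$ computes $p$. We write $u\prec v$ if $u$ is a proper descendant of $v$.

Every smooth, decomposable PC reduces to this form in linear time. One clamps the evidence, sums out the nuisance leaves, absorbs the resulting constants into the weights (Mei et al., 2018), normalizes, and splits large fan-ins. Our results therefore cover marginal MAP. Costs count arithmetic operations and random draws; bit lengths are treated at the end of Appx. A.

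**Level sets.** Let $N(\tau)=|\{q:p(q)\ge\tau\}|$. For $0<\tau\le p^*$ and $\lambda\ge1$, define the *local* and *global growth rates*

$$
\Lambda_\lambda(\tau):=\frac{N(\tau/\lambda)}{N(\tau)},\qquad
\Gamma:=\sup_{k=1,2,\dots}N\!\left(\frac{p^*}{(3s)^{2k-1}}\right)^{1/k}.
$$

For $\alpha>0$, put $\kappa_\alpha:=\sum_q(p(q)/p^*)^\alpha$. This quantity is nonincreasing in $\alpha$, and $\kappa_1=2^h$. Since $N(p^*/t)\le t^\alpha\kappa_\alpha$, every $\alpha>0$ satisfies

$$
\Lambda_{2s}(p^*)\le\Gamma\le\max\{(3s)^{2\alpha},\,(3s)^\alpha\kappa_\alpha\}.\tag{1}
$$

Taking $\alpha=1$ shows that both rates are at most $9s^22^h$.

**Related work.** Measuring difficulty by the growth of near-optimal sets is familiar from the near-optimality dimension of bandit theory (Bubeck et al., 2011; Munos, 2011). That theory assumes smoothness in a metric, as does SMW's Theorem 2. We make no such assumption.

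Our deterministic solver starts from the $K$-best lists of Mei et al. (2018). It adds tables indexed by pairs of nodes, which are truncations of the quantities used for depth reduction by Valiant et al. (1983).

Our randomized solvers pass weighted samples up the circuit. This device comes from sequential Monte Carlo (Lindsten et al., 2017) and from approximate counting for automata and decomposable circuits (Arenas et al., 2021; de Colnet and Meel, 2027). An unbiased estimator for the counting problem is given in arXiv:2612.23540. Those algorithms count the support of a circuit. Our target is a superlevel set, for which even nonemptiness is NP-hard.

Keeping items with probability inverse to their rank goes back to Cohen (1997). For structured circuits we adapt the peeling argument of Varadarajan and Xiao (2012). Bhattacharyya et al. (2026) likewise subsample feature vectors along a structured circuit, in order to estimate total variation distance.

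## 3 Circuit PAC-MAP

We first explain why the solver must read the model. Proofs are deferred to Appx. A.

**Lemma 1** (Oracle barrier). *Suppose a policy is sound for all pmfs and accesses $p$ only through samples and pointwise queries, chosen adaptively. Then on every $p$, its expected number of calls is at least $(1-\delta)\lfloor(1-\varepsilon)2^{h-1}\rfloor-1$.*

For fixed PAC parameters, $\pi_{\mathrm R}$ is thus optimal up to constants on every instance, even against adaptive policies.

### 3.1 Decomposable circuits

**Certified MAP.** A beam search keeps the $K$ best assignments at each node. To certify its answer, we must bound everything it has discarded. We summarize the loss at node $u$ by a number $\rho_u$. We then run a further beam over the contexts in which that loss can reappear.

For a nonnegative table $F$, let $\operatorname{top}F$ keep its $K$ largest entries and set the rest to zero. Let $\operatorname{cut}F$ be its $(K+1)$-th largest entry, or zero if there is none. Then $F\le\operatorname{top}F+\operatorname{cut}F$ pointwise.

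The table $A_v$ is indexed by assignments to $X_v$, and $B_{v,u}$ by assignments to $X_v\setminus X_u$. We set $B_{v,v}=1$, and $B_{v,u}=0$ unless $u\preceq v$.

> **Algorithm 1** (Certified MAP, $\pi_{\mathrm C}$). For $K=1,2,4,\dots$, run a *round* consisting of steps 1–4 at each node $v$, children first, followed by step 5.
>
> 1. Form the following tables, for all $u\prec v$.
>    - Leaf: $\tilde A_v=f_v$.
>    - Sum: $\tilde A_v=\theta_1A_{v_1}+\theta_2A_{v_2}$ and $\tilde B_{v,u}=\theta_1B_{v_1,u}+\theta_2B_{v_2,u}$.
>    - Product: $\tilde A_v=A_{v_1}A_{v_2}$ and $\tilde B_{v,u}=B_{v_1,u}A_{v_2}+A_{v_1}B_{v_2,u}$.
> 2. Set $A_v=\operatorname{top}\tilde A_v$ and $B_{v,u}=\operatorname{top}\tilde B_{v,u}$.
> 3. With the bracketed term present only at products, set
> $$\rho_v=\operatorname{cut}\tilde A_v+\sum_{u\prec v}\rho_u\operatorname{cut}\tilde B_{v,u}+[E_{v_1}E_{v_2}],\qquad E_v=\sum_{u\preceq v}\rho_u\max B_{v,u}.$$
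> 4. Let $\sigma_v$ be the largest of $\max A_v$, the numbers $\sigma_u\max B_{v,u}$ for $u\prec v$, and, at products, $\sigma_{v_1}\sigma_{v_2}$. Accordingly, let $z_v$ be a maximizer of $A_v$, or $z_u$ joined to a maximizer of $B_{v,u}$, or $(z_{v_1},z_{v_2})$.
> 5. Let $\hat q$ maximize $p$ over $\{z_o\}\cup\operatorname{supp}A_o$. Stop if $\hat p\ge(1-\varepsilon)E_o$.

**Theorem 1** (Certified MAP). *For every circuit, a round of width $K$ costs $\mathcal O(ns^2K)$ operations, and the following hold.*

*(a) Every round satisfies $p^*\le\max\{\hat p,E_o\}$. Hence $\pi_{\mathrm C}$ is sound with $\delta=0$ for all $\varepsilon\in[0,1)$.*

*(b) $\pi_{\mathrm C}$ stops within $\mathcal O(ns^2\Gamma)$ operations, even when $\varepsilon=0$.*

*(c) For every $\alpha>0$ with $K>(3s)^{2\alpha}$, a round of width $K$ satisfies*

$$
\log_2\frac{p^*}{\hat p}\le\log_2\frac{\max\{\hat p,E_o\}}{\hat p}\le\frac{2\log_2(3s)\,\log_2\kappa_\alpha}{\log_2K-2\alpha\log_2(3s)}.
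$$

The solver is told none of $h$, $\Gamma$ or $\alpha$.

**Corollary 1.1.** *On circuits of polynomial size, exact MAP is certified in deterministic polynomial time whenever $\kappa_\alpha\le\operatorname{poly}(n)$ for some constant $\alpha$. On every circuit and for every $\alpha\ge1$, regret at most $h/\alpha$ is attained in $\mathcal O(ns^2(3s)^{2\alpha+2})$ operations.*

SMW's tractability condition is the case $\alpha=1$ of the first statement. The second statement is a polynomial-time approximation scheme for $\min_q-\log p(q)$, with no assumption on the distribution. By comparison, the bound $d\exp(-mp^*)$ stays near $d$ until $m$ is of order $2^h$.

**Resampled PAC-MAP.** If no certificate is required, one local growth rate can replace $\Gamma$. The idea is to keep at each node a weighted sample that represents all the superlevel sets of $f_v$ at once.

Given weights $\tilde w\ge0$ and *ranks* $r\ge1$, *resampling* works as follows. Put $Z=\sum_x\tilde w(x)/r(x)$. Draw $K$ independent points from the pmf $\tilde w/(Zr)$, and let each draw $x$ add $Zr(x)/K$ to the new weight $w(x)$. If $\tilde w=0$, put $w=0$. In either case $w$ has conditional mean $\tilde w$.

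For weights $w$ on assignments to $X_v$, define

$$\operatorname{rk}_v[w](x):=1+w(\{x':f_v(x')\ge f_v(x)\}).$$

> **Algorithm 2** (One pass of width $K$). At each node $v$, children first, obtain $w_v$ by resampling the following weights and ranks.
>
> - Leaf: $\tilde w_v=\mathbf 1[f_v>0]$ and $r_v=\operatorname{rk}_v[\tilde w_v]$.
> - Sum: $\tilde w_v=(\theta_1f_{v_1}w_{v_1}+\theta_2f_{v_2}w_{v_2})/f_v$, with $0/0=0$, and $r_v=\operatorname{rk}_v[\tilde w_v]$.
> - Product: $\tilde w_v=w_{v_1}w_{v_2}$ and $r_v=\operatorname{rk}_{v_1}[w_{v_1}]\cdot\operatorname{rk}_{v_2}[w_{v_2}]$.
>
> Return the most probable atom in the support of $w_o$.

Let $L:=\ln(1+8s2^n)=\mathcal O(n+\log s)$. The discovery solver $\pi_{\mathrm D}$ first builds one candidate by fixing each variable in turn to its more probable value given the earlier ones. It then splits a budget of $m$ operations equally among the widths $K=2^j\le256s^2L^22^n$ and runs independent passes at each width. It returns the best atom seen.

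**Theorem 2** (Resampled PAC-MAP). *There is an absolute constant $c>0$ such that the following hold for every circuit and every $0<\tau\le p^*$.*

*(a) A pass costs $\mathcal O(s^2K)$ operations. If $K\ge128s^2L^2\Lambda_{2s}(\tau)$, it returns an atom of mass at least $\tau$ with probability at least $1/2$.*

*(b) $\pi_{\mathrm D}$ uses $\mathcal O(m+ns)$ operations and satisfies*

$$\Pr(\hat p<\tau)\le2\exp\!\left(-\frac{cm}{s^4L^3\Lambda_{2s}(\tau)}\right).$$

*(c) The regret of $\pi_{\mathrm D}$ is at most $2d\exp\big(-cm/(s^4L^3\Lambda_{2s}(p^*))\big)$.*

Part (c) has the form of SMW's regret bound, with $1/p^*$ replaced by $\operatorname{poly}(s)\Lambda_{2s}(p^*)$. Atoms lighter than $\tau/(2s)$ have no effect on (a) and (b), even if they carry almost all of the mass.

### 3.2 Structured circuits

A *vtree* is a full binary tree whose leaves are the variables. We identify each of its vertices with the set of variables below it. A circuit is *structured* if, for some vtree, every scope is a vertex and every product splits its scope into the two children of that vertex. Hidden Markov models are a standard example.

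For a vertex $X$, let $\phi_X(x)=(f_v(x))_{v:X_v=X}$. Let $W\le s$ be the largest dimension of the span of the functions that share one scope.

A *structured pass* resamples once per vertex, children first. At a leaf, $\tilde w_X=1$ on both values. At an inner vertex, $\tilde w_X=w_{X_1}w_{X_2}$. To define the ranks, start from $S=\operatorname{supp}\tilde w_X$ and repeat the following until $S$ is empty:

1. Form $\Sigma_S=\sum_{x\in S}\tilde w_X(x)\phi_X(x)\phi_X(x)^\top$.
2. Choose $x\in S$ minimizing $\phi_X(x)^\top\Sigma_S^+\phi_X(x)$, where $\Sigma_S^+$ is the pseudoinverse.
3. Set $r_X(x)=1+\tilde w_X(S)$ and remove $x$ from $S$.

The pass returns the most probable atom sampled at the root.

**Theorem 3** (Structured PAC-MAP). *A structured pass costs $\operatorname{poly}(s,K)$ operations. Let $\tau=(1-\varepsilon)p^*$ with $0\le\varepsilon<1$. If*

$$K\ge48s^2L^2W(1-\varepsilon)^{-2}\Lambda_{\sqrt{2W}}(\tau),$$

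*then the pass returns an atom of mass at least $\tau$ with probability at least $1/2$. This remains true with negative weights and leaves, provided the output is a pmf.*

Repeating the pass $\lceil\log_2\delta^{-1}\rceil$ times gives confidence $1-\delta$.

### 3.3 Lower bounds

We use the randomized exponential time hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo et al., 2001). It states that, for some $c_0>0$, no bounded-error algorithm decides 3-CNF formulas with $\ell$ literal occurrences in time $\mathcal O(2^{c_0\ell})$. The strong hypothesis (SETH) states that for each $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables has no $\mathcal O(2^{(1-\gamma)n})$ algorithm.

**Theorem 4** (Optimality). *Fix $\varepsilon=1/2$, $\delta=1/3$ and $\gamma\in(0,1/2)$. Time bounds for sound solvers need only hold with probability $2/3$.*

*(a) Unless NP = RP, no polynomial-time algorithm returns a PAC solution on all circuits with $\Lambda_\lambda(p^*/2)=1$ for $\lambda=s^{1-\gamma}$. The same holds for structured circuits with $\lambda=s^{1/2-\gamma}$.*

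*(b) Unless NP = RP, there is no constant $C$ for which a sound solver stops in polynomial time on all circuits with $N(p^*/s^C)=1$.*

*(c) Under randomized ETH, there is a $c>0$ such that, for all large constants $\alpha$, no sound solver stops in time $\mathcal O(s^{c\alpha})$ on all circuits with $\kappa_\alpha\le2$. Nor does any algorithm attain regret $h/\alpha$ on all circuits in that time.*

*(d) Under SETH, no deterministic exact solver runs in time $\Gamma^{1-\gamma}\operatorname{poly}(s)$.*

By (a), the windows in Thms. 2 and 3 have optimal exponents. By (b), Thm. 2 cannot be given a sound stopping rule of comparable cost: some instances make discovery easy while certification remains hard. By (c), the dependence $s^{\mathcal O(\alpha)}$ in (1) and Cor. 1.1 is necessary. By (d), so is the linear dependence on $\Gamma$ for exact solutions.

## 4 Examples

In each family below, the circuit has polynomial size and $h$ can be linear in $n$. Lemma 1 then forces every sound oracle policy to take exponential time. Our bounds hold whichever circuit of that size represents the distribution.

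**Needles.** Suppose the mode exceeds every other atom by a factor of at least $2^g$. If $2^g>2s$, then $\Lambda_{2s}(p^*)=1$, so $\pi_{\mathrm D}$ finds the mode in polynomial time. The $k$-th term in the definition of $\Gamma$ exceeds one only if $(3s)^{2k}\ge2^g$, which gives $\Gamma\le(3s)^{2n/g}$. Thus $\pi_{\mathrm C}$ certifies the mode in polynomial time when $g=\Omega(n)$. The distributions in SMW's regret lower bound are needles with $g\ge d$.

**Power laws.** Suppose the $j$-th largest mass is at most $p^*j^{-\zeta}$ for a constant $\zeta>0$. Then $N(p^*/t)\le t^{1/\zeta}$, so $\Gamma\le(3s)^{2/\zeta}$. For instance, let $p(q)\propto2^{-\zeta|q|}$, where $|q|$ is the length of $q$ without leading zeros and $\zeta<1$. This is a mixture of $n+1$ product distributions with $h=(1-\zeta)n+\mathcal O(1)$.

**Plateaus.** Suppose no atom has mass in $[\tau/(2s),\tau)$. Then $\Lambda_{2s}(\tau)=1$, however many atoms lie on either side of the gap. The solver $\pi_{\mathrm D}$ reaches $\tau$ in polynomial time even when $\Gamma$ and every $\kappa_\alpha$ are exponential.

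## 5 Discussion

Our upper bounds require the circuit, whereas $\pi_{\mathrm R}$ needs only a sampler and an oracle. Lemma 1 shows that some stronger form of access is necessary.

We also pay polynomial factors in $s$, so $\pi_{\mathrm R}$ can be faster when $h$ is small. Since $\pi_{\mathrm C}$ never errs, running the two in parallel preserves soundness and attains the smaller stopping time up to a factor of two.

The results are theoretical and concern discrete queries. We have not tested the solvers or optimized the polynomial factors.

## 6 Conclusion

The cost of MAP inference in a decomposable circuit can be bounded by how quickly competitors to the mode accumulate, regardless of how improbable the mode is. Global growth controls exact, deterministic certification. Local growth controls discovery, over a window whose exponent is $1$ in general and $1/2$ for structured circuits. It remains open to determine the best constant in the exponent $\Theta(\alpha)$ for regret $h/\alpha$, and whether Thm. 2 can be derandomized.

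## Appendix A: Proofs

### Lemma 1 (Oracle barrier)

**Proof.** Put $t=p^*/(1-\varepsilon)$. Every atom has mass at most $t$. We can therefore greedily form $\lfloor1/(2t)\rfloor$ disjoint sets, each with mass in $(t,2t]$.

Fix one such set $S$, and obtain $p'$ from $p$ by moving all the mass of $S$ onto one of its atoms. Under $p'$, any answer outside $S$ violates the tolerance. Runs on $p$ and $p'$ can be coupled to agree until an atom of $S$ is sampled, queried or returned. By soundness on $p'$, one of these events occurs on $p$ with probability at least $1-\delta$.

Each call touches one atom, and the answer touches one more. Summing over the disjoint sets proves the bound. $\square$

### Theorem 1 (Certified MAP)

**Proof.** There are $\mathcal O(s^2)$ tables, each with at most $K$ nonzero entries. At a product, no node lies below both children, so one of the two terms of $\tilde B_{v,u}$ vanishes. Each table is therefore obtained either by merging two lists or by extracting the $K+1$ largest pairwise products of two sorted lists with a heap. Keys have at most $n$ bits, so either task costs $\mathcal O(nK)$. Step 5 costs $\mathcal O(sK)$. This gives the cost of a round.

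**Soundness.** Regard all tables at $v$ as functions on assignments to $X_v$. Truncation only decreases entries, so induction gives

$$
A_v\le\tilde A_v\le f_v,\qquad f_uB_{v,u}\le f_u\tilde B_{v,u}\le f_v\quad(u\prec v),\qquad f_v(z_v)\ge\sigma_v.\tag{2}
$$

We next prove by induction that

$$
f_v\le A_v+\sum_{u\preceq v}\rho_uB_{v,u}\le A_v+E_v.\tag{3}
$$

At a sum, take the weighted sum of the children's first inequalities. At a product, multiply them and bound the product of the two error sums by $E_{v_1}E_{v_2}$. In both cases, and trivially at a leaf,

$$f_v\le\tilde A_v+\sum_{u\prec v}\rho_u\tilde B_{v,u}+[E_{v_1}E_{v_2}].$$

Now apply $F\le\operatorname{top}F+\operatorname{cut}F$ to each table. The constant terms add up to $\rho_v=\rho_vB_{v,v}$, which proves (3).

If $E_o<p^*$, then (3) places every mode in the support of $A_o$, so $\hat p=p^*$. This proves (a).

**Witnesses.** We show that a large error bound forces the existence of many heavy atoms. For an integer $k\ge1$ and $t>0$, say that $v$ has a *$(k,t)$-witness* if $\sigma_v\ge t$ and at least $(K+1)^k$ assignments satisfy $f_v\ge t$. A witness remains valid when $t$ decreases. We claim:

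- (i) If $\rho_v>0$, then $v$ has a $\big(k,\,s\rho_v/(3s)^{2k-1}\big)$-witness for some $k$.
- (ii) If $E_v>0$, then $v$ has a $\big(k,\,E_v/(3s)^{2k-1}\big)$-witness for some $k$.

Assume both claims for all $u\prec v$. For (i), one of the three terms defining $\rho_v$ is at least $\rho_v/3$.

*Case 1: $\operatorname{cut}\tilde A_v\ge\rho_v/3$.* By (2), at least $K+1$ assignments have $f_v\ge\rho_v/3$. Also $\sigma_v\ge\max A_v\ge\rho_v/3$. This is (i) with $k=1$.

*Case 2: some $u\prec v$ has $\rho_u\operatorname{cut}\tilde B_{v,u}\ge\rho_v/(3s)$.* Take the $(k,t)$-witness given by (i) at $u$. Join each of its assignments to each of the $K+1$ best assignments of $\tilde B_{v,u}$. By (2), this gives at least $(K+1)^{k+1}$ distinct assignments with

$$f_v\ge t\operatorname{cut}\tilde B_{v,u}\ge s\rho_v/(3s)^{2k}.$$

The score $\sigma_v\ge\sigma_u\max B_{v,u}$ obeys the same bound. This implies (i) with $k+1$.

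*Case 3: $v$ is a product and $E_{v_1}E_{v_2}\ge\rho_v/3$.* Take the witnesses given by (ii) at the children, of orders $k_1$ and $k_2$, and put $k=k_1+k_2$. Their Cartesian product has at least $(K+1)^k$ assignments, each with

$$f_v\ge E_{v_1}E_{v_2}/(3s)^{2k-2}\ge s\rho_v/(3s)^{2k-1}.$$

The score $\sigma_v\ge\sigma_{v_1}\sigma_{v_2}$ obeys the same bound. This completes (i).

For (ii), choose $u\preceq v$ with $\rho_u\max B_{v,u}\ge E_v/s$. If $u=v$, apply (i). Otherwise, join the witness from (i) at $u$ to one maximizer of $B_{v,u}$. By (2) and step 4, this gives a witness at $v$ of the same order, with its level multiplied by $\max B_{v,u}$. That proves (ii).

**Certification complexity.** Suppose $E_o\ge p^*$. By (ii) and (2), some $k\ge1$ satisfies

$$
(K+1)^k\le N\big(p^*/(3s)^{2k-1}\big)\quad\text{and}\quad\hat p\ge E_o/(3s)^{2k-1}.\tag{4}
$$

The first inequality forces $K<\Gamma$. Hence any round with $K\ge\Gamma$ has $E_o<p^*=\hat p$, and the solver stops. Summing the costs of the doubling rounds proves (b).

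**Regret.** The first inequality in (c) follows from (a). If $E_o<p^*$, the middle expression in (c) is zero. Otherwise (4) gives $K^k\le(3s)^{2k\alpha}\kappa_\alpha$, so

$$k\le\frac{\log_2\kappa_\alpha}{\log_2K-2\alpha\log_2(3s)}.$$

It also gives $\log_2(E_o/\hat p)\le2k\log_2(3s)$. Together these prove (c). $\square$

**Proof of Corollary 1.1.** The first statement follows from (b) and (1). For the second, apply (c) with $\kappa_1=2^h$ and $K=\lceil(3s)^{2\alpha+2}\rceil$. $\square$

### Lemma 2 (Resampling)

Thms. 2 and 3 share one estimate. Consider $J\le s$ successive resampling steps with history $(\mathcal F_j)$, where $\tilde w_j$ and $r_j$ are $\mathcal F_{j-1}$-measurable. Define $\xi_j(x)=w_j(x)/\tilde w_j(x)$, with $\xi_j(x)=1$ if $\tilde w_j(x)=0$. Then $w_j=\xi_j\tilde w_j$ and $\mathbb E[\xi_j(x)\mid\mathcal F_{j-1}]=1$.

**Lemma 2.** *Let $(Y_j)$ be a nonnegative martingale with constant $Y_0>0$ and increments*

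$$Y_j-Y_{j-1}=\sum_y\sum_xc_j(x,y)(\xi_j(x)-1).$$

*Suppose that $c_j\ge0$ and $D_j\ge0$ are $\mathcal F_{j-1}$-measurable and satisfy*

$$\sum_{x,y}c_j(x,y)\le Y_{j-1},\qquad c_j(x,y)r_j(x)\le\tilde w_j(x)D_j(y),\qquad\mathbb E\sum_yD_j(y)\le D.$$

*Then $\Pr\big(Y_J=0\text{ and }\max_jZ_j\le L^2\big)\le sL\sqrt{D/(KY_0)}$.*

**Proof.** Put $C_j(y)=\sum_xc_j(x,y)$. Given $\mathcal F_{j-1}$, the sum $\sum_xc_j(x,y)\xi_j(x)$ is an average of $K$ independent terms with mean $C_j(y)$. Its conditional variance is at most

$$\frac{Z_j}{K}\sum_{x:\tilde w_j(x)>0}\frac{c_j(x,y)^2r_j(x)}{\tilde w_j(x)}\le\frac{Z_j}{K}D_j(y)C_j(y).$$

The normalizer $Z_j$ is $\mathcal F_{j-1}$-measurable. The triangle inequality over $y$, followed by Cauchy–Schwarz, therefore gives

$$\mathbb E\big[|Y_j-Y_{j-1}|\,\mathbf 1[Z_j\le L^2]\big]\le\frac L{\sqrt K}\,\mathbb E\sum_y\sqrt{D_j(y)C_j(y)}\le L\sqrt{\frac{DY_0}K}.$$

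On the event in the lemma, $\sum_j|Y_j-Y_{j-1}|\,\mathbf 1[Z_j\le L^2]\ge Y_0$. Markov's inequality finishes the proof. $\square$

To control the normalizers we use the integral comparison

$$\sum_i\frac{a_i}{1+a_1+\dots+a_i}\le\ln\Big(1+\sum_ia_i\Big)\qquad(a_i\ge0).\tag{5}$$

### Theorem 2 (Resampled PAC-MAP)

**Proof.** At each node we evaluate and sort $\mathcal O(K)$ assignments, at cost $\mathcal O(s)$ each. At a product, $\tilde w_v/r_v$ factorizes, so the two halves of a draw are sampled independently and the pairs are never listed. A pass thus costs $\mathcal O(s^2K)$.

**Normalizers.** Give each node an independent random seed. Quantities computed at $v$ depend only on seeds of nodes with scope inside $X_v$. Hence quantities computed within disjoint scopes are independent. By induction,

$$\mathbb Ew_v=\mathbb E\tilde w_v=\mathbf 1[f_v>0].$$

By Markov's inequality and a union bound, with probability at least $3/4$ all $2s$ of these weight functions have total at most $8s2^n$. Apply (5) in decreasing order of $f_v$, or to each factor at a product. Ties only increase the ranks. We obtain

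$$\Pr(\max_vZ_v>L^2)\le1/4.\tag{6}$$

**Parse trees.** A *parse tree* at $v$ is formed by starting at $v$, following one child edge of each sum reached, and following both child edges of each product. By decomposability, it visits no node twice. Its weight $\omega_T$ is the product of its edge weights and leaf functions. Induction gives

$$f_v=\sum_{T\text{ at }v}\omega_T,\qquad f_v\tilde w_v=\sum_{T\text{ at }v}\omega_T\prod_{u\in T\setminus\{v\}}\xi_u.\tag{7}$$

A parse tree at $o$ that contains $v$ splits uniquely into a parse tree at $v$ and a *context*. Every such pair occurs. Each node of a context is either a proper ancestor of $v$ or has scope disjoint from $X_v$.

Write $q=(x,y)$, where $x$ assigns $X_v$, and let $g_v(y)$ be the total weight of the contexts of $v$. The parse trees through $v$ then have total weight

$$f_v(x)g_v(y)\le p(x,y).\tag{8}$$

**The martingale.** For a parse tree $T$ at $o$, call $(q,T)$ *good* if $p(q)\ge\tau$ and $f_vg_v\ge\tau/(2s)$ at $q$ for every $v\in T$. When $p(q)\ge\tau$, the other trees have total weight at most $s\cdot\tau/(2s)\le p(q)/2$.

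Number the nodes $1,\dots,s$ in processing order, and define

$$Y_j=\sum_{(q,T)\text{ good}}\frac{\omega_T(q)}{p(q)}\prod_{u\in T,\;u\le j}\xi_u(q).$$

This is a nonnegative martingale with $Y_0\ge N(\tau)/2$. By (7), $Y_s\le w_o(\{q:p(q)\ge\tau\})$. So $Y_s=0$ whenever the pass fails.

The increment at node $v$ has the form required by Lemma 2, with

$$c_v(x,y)=\sum_{T\ni v:\;(q,T)\text{ good}}\frac{\omega_T(q)}{p(q)}\prod_{u\in T,\;u<v}\xi_u(q),\qquad q=(x,y).$$

These coefficients sum to at most $Y_{v-1}$. They vanish unless $x$ lies in

$$U_y:=\{x:f_v(x)g_v(y)\ge\tau/(2s)\}.$$

By (8), $\sum_y|U_y|\le N(\tau/(2s))$.

**Contexts.** Fix $y$ with $U_y\ne\emptyset$. For each context of $v$, multiply the factors $\xi_u(y)$ over its nodes $u<v$. Let $\beta(y)$ be the average of these products, with contexts weighted in proportion to their weights at $y$.

Each product has mean one by successive conditioning, so $\mathbb E\beta(y)=1$. Ancestors of $v$ are processed after $v$, so every node involved has scope disjoint from $X_v$. Thus $\beta(y)$ is independent of $r_v$.

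Dropping the restriction to good pairs and using (7) and (8), we find for $x\in U_y$ that

$$c_v(x,y)\le\frac{f_v(x)\tilde w_v(x)\,g_v(y)\beta(y)}{p(x,y)}\le\tilde w_v(x)\beta(y).$$

We may therefore take $D_v(y)=\beta(y)\max_{x\in U_y}r_v(x)$, and $D_v(y)=0$ if $U_y$ is empty.

**Ranks.** We claim that $\mathbb E\max_{x\in U_y}r_v(x)\le4|U_y|$ when $U_y\neq\emptyset$. The set $U_y$ is a superlevel set of $f_v$. At a leaf or sum, the maximum is therefore at most $1+\tilde w_v(U_y)$, which has mean $1+|U_y|$.

At a product, let $w_i'$ be $w_{v_i}$ plus a unit weight at a fixed maximizer of $f_{v_i}$. For $x=(x_1,x_2)\in U_y$, the rank $r_v(x)$ is the weight that $w_1'w_2'$ gives to the rectangle

$$\{f_{v_1}\ge f_{v_1}(x_1)\}\times\{f_{v_2}\ge f_{v_2}(x_2)\}\subseteq U_y.$$

So the maximum is at most $(w_1'w_2')(U_y)$. By independence, $w_1'w_2'$ has mean at most $4$ at every point. This proves the claim.

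Lemma 2 now applies with $D=4N(\tau/(2s))$. Together with (6), it bounds the failure probability by

$$\frac14+sL\sqrt{\frac{8\Lambda_{2s}(\tau)}K}\le\frac12,$$

which proves (a).

**Regret.** The solver uses $\mathcal O(L)$ widths. Since $1\le\Lambda_{2s}(\tau)\le2^n$, one of them meets the bound in (a) and is less than twice that bound. At this width the solver completes at least $\lfloor c'm/(s^4L^3\Lambda_{2s}(\tau))\rfloor$ independent passes, for an absolute constant $c'>0$. Each fails with probability at most $1/2$, which gives the bound in (b).

The initial candidate needs $\mathcal O(n)$ marginal evaluations, each of cost $\mathcal O(s)$. It has mass at least $2^{-n}$, so the loss never exceeds $d$. Applying (b) at $\tau=p^*$ proves (c). $\square$

### Theorem 3 (Structured PAC-MAP)

**Proof.** The vtree has $2n-1\le s$ vertices. Each has at most $\max\{2,K^2\}$ candidates, so the cost is polynomial. As before, $\mathbb Ew_X=\mathbb E\tilde w_X=1$. Applying (5) in reverse order of removal gives (6).

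**Ranks.** Fix a vertex $X$ and an assignment $y$ to its complement. For each node $v$ with $X_v\supseteq X$, the map $x\mapsto f_v(x,y)$ is linear in $\phi_X(x)$. This is trivial if $X_v=X$ and is preserved by sums. At a product of larger scope, one child's scope contains $X$ and the other's avoids it. In particular, $p(x,y)=\langle\phi_X(x),g\rangle$ for some vector $g$.

Suppose $x$ is removed from $S$. Since

$$\sum_{x'\in S}\tilde w_X(x')\,\phi_X(x')^\top\Sigma_S^+\phi_X(x')=\operatorname{rank}\Sigma_S\le W,$$

the choice of $x$ gives $\phi_X(x)^\top\Sigma_S^+\phi_X(x)\le W/\tilde w_X(S)$. The vector $\phi_X(x)$ lies in the range of $\Sigma_S$, so Cauchy–Schwarz yields

$$p(x,y)^2\,\tilde w_X(S)\le W\,g^\top\Sigma_Sg=W\sum_{x'\in S}\tilde w_X(x')\,p(x',y)^2.$$

Let $U_y=\{x':p(x',y)\ge\tau/\sqrt{2W}\}$. The right side is at most $W(p^*)^2\tilde w_X(U_y)+\tau^2\tilde w_X(S)/2$. Consequently,

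$$p(x,y)\ge\tau\quad\Longrightarrow\quad r_X(x)\le1+2W(1-\varepsilon)^{-2}\tilde w_X(U_y).\tag{9}$$

**The martingale.** Number the vertices in processing order, and set

$$Y_j=\sum_{q:\,p(q)\ge\tau}\;\prod_{i\le j}\xi_i(q).$$

Then $Y_0=N(\tau)$. The final value is the weight that the root sample gives to $\{q:p(q)\ge\tau\}$.

At vertex $X$, the coefficients of the increment are

$$c_X(x,y)=\mathbf 1[p(x,y)\ge\tau]\,\tilde w_X(x)\,\beta(y),$$

where $\beta(y)$ is the product of $\xi_{X'}(y)$ over the earlier vertices $X'$ disjoint from $X$. The coefficients sum to the previous value of the martingale. The factor $\beta(y)$ has mean one and is independent of $\tilde w_X$.

Let $D_X(y)$ be $\beta(y)$ times the bound in (9) if $U_y\ne\emptyset$, and zero otherwise. Its mean is at most $3W(1-\varepsilon)^{-2}|U_y|$. Lemma 2 therefore applies with $D=3W(1-\varepsilon)^{-2}N(\tau/\sqrt{2W})$. For the stated $K$, the failure probability is at most $1/4+1/4$. No step used the signs of the parameters. $\square$

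### Theorem 4 (Optimality)

**Proof.** We describe unnormalized circuits, since normalization takes one marginal evaluation and changes no ratios. Let $\varphi$ be a 3-CNF formula with $\ell$ literal occurrences, where $\ell$ is large.

**A gap construction.** Fix $b\ge2$ and put $M=2^{b-1}$. Introduce bits $z_{i,j,0}$ and $z_{i,j,1}$ for $i\le\ell$ and $j\le b$. For each mask $a\in\{0,1\}^b$ with $a_1=0$, let $I_a(z)$ indicate that some $x,y\in\{0,1\}^\ell$ satisfy the following conditions:

- $z_{i,j,a_j}=x_i$ and $z_{i,j,1-a_j}=y_i$ for all $i,j$.
- Every clause is true when the variable at occurrence $i$ is read as $x_i$.
- $y$ is constant on the occurrences of each variable.

The function $I_a$ has one factor per clause and one per variable, with disjoint scopes. Each factor is a sum of at most seven products of indicators. Hence $F=\sum_aI_a$ has a circuit of size $\mathcal O(M\ell b)$, and $0<\sum_zF(z)\le M4^\ell$.

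Suppose $I_a(z)=1$. If $x=y$, then $z$ encodes a satisfying assignment and passes all $M$ tests. If $x_i\ne y_i$ for some $i$, then $z$ determines the mask, because $a_j=0$ exactly when $z_{i,j,0}=z_{i,1,0}$. Therefore

$$F=M\text{ on encodings of satisfying assignments},\qquad F\le1\text{ elsewhere}.\tag{10}$$

**Discovery in decomposable circuits.** Let $M$ be the least power of two above $\ell^{2/\gamma}$. Then $s$ is polynomial in $\ell$, and $\lambda=s^{1-\gamma}=o(M)$. If $\varphi$ is satisfiable, (10) gives $\Lambda_\lambda(p^*/2)=1$, and every atom of mass at least $p^*/2$ encodes a satisfying assignment. Running the supposed algorithm up to its time bound and checking its answer would put 3-SAT in RP.

**Discovery in structured circuits.** Here we use standard polynomial fingerprinting. Give clause $j$ two fresh bits $u_j,u_j'$, and let $e_j$ be its number of true literals minus $1+u_j+2u_j'$. Each $e_j$ is affine in the bits and takes values in $[-4,2]$. The $e_j$ have a common zero exactly when $\varphi$ is satisfiable.

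Choose a prime $M\ge5$ with $M=\Theta(\ell^{1/\gamma})$, and let

$$F'=\sum_{t\in\mathbb F_M}\mathbf 1\Big[\sum_{j\ge1}t^je_j\equiv0\pmod M\Big].$$

At a common zero, $F'=M$. Elsewhere the polynomial in $t$ is nonzero and has degree at most $\ell$, so $F'\le\ell$.

Each summand can be computed by reading the bits in one fixed order and tracking a residue, using $\mathcal O(\ell M)$ nodes. Thus $F'$ has a structured circuit with $s=\mathcal O(\ell M^2)$. Since $\ell s^{1/2-\gamma}=o(M)$, the previous argument applies. This proves (a).

**Certification.** Take $k$ disjoint copies of the variables of $F$ and one selector bit, with $M\ge4$. Define

$$G(0,z^1,\dots,z^k)=\prod_{i=1}^kF(z^i),\qquad G(1,z^1,\dots,z^k)=\frac{M^k}4\,\mathbf 1[z^1=\dots=z^k=0].$$

If $\varphi$ is satisfiable, the maximum of $G$ is $M^k$, and every smaller value is at most $M^k/4$. If it is not, one atom has value $M^k/4$ and all others have value at most $1$.

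Suppose a sound solver stops within time $T$, with probability at least $2/3$, in the unsatisfiable case. Declare $\varphi$ unsatisfiable exactly when the solver stops by time $T$ with an atom of value below $M^k$. This rule is correct with probability at least $2/3$ in both cases: by the time bound in the unsatisfiable case, and by soundness in the satisfiable one.

For (b), take $M=4$ and $k=\ell$. Then $s=\mathcal O(\ell^2)$, and the unsatisfiable case has $N(p^*/s^C)=1$ for large $\ell$. A polynomial $T$ would give NP $\subseteq$ BPP, and hence NP = RP.

For the first claim of (c), take $k=1$, $\alpha\ge2$ and $M=2^{\lceil6\ell/\alpha\rceil}$. For large $\ell$ we have $s\le2^{7\ell/\alpha}$. In the unsatisfiable case,

$$\kappa_\alpha\le1+M4^\ell(4/M)^\alpha\le1+4^{\ell+\alpha}2^{-3\ell}\le2.$$

Set $c=c_0/8$ and let $\alpha$ be large. Building the circuit and running for $\mathcal O(s^{c\alpha})$ steps then takes time $\mathcal O(2^{c_0\ell})$, contradicting randomized ETH.

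**Regret.** Use $F$ itself, with the same $M$. If $\varphi$ is satisfiable, then $h\le\log_2(M4^\ell/M)=2\ell$. An answer that does not encode a satisfying assignment loses at least $\log_2M\ge6\ell/\alpha$ bits. By Markov's inequality, an algorithm with regret at most $h/\alpha$ finds a satisfying assignment with probability at least $2/3$. The same time calculation completes (c).

**Dependence on $\Gamma$.** The number of satisfied clauses of a $k$-CNF formula on $n$ variables is a sum of polynomially many products of leaves. An exact mode of this circuit decides satisfiability, and $\Gamma\le2^n$. A solver as in (d) would therefore decide $k$-SAT in time $2^{(1-\gamma)n}\operatorname{poly}(n)$ for every $k$, contradicting SETH. $\square$

**Remark** (Bit lengths). For rational inputs, our polynomial operation counts give polynomial time.

In Alg. 1, every stored number is an integer polynomial of degree at most one in each circuit parameter. Its denominator therefore divides the product of the input denominators. Table entries are sums of weights of distinct parse trees or contexts. Claim (ii), in which necessarily $k\le n$, gives $\rho_v\le E_v\le(3s)^{2n}\max f_v$.

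In the randomized passes, round each rank factor and then each normalizer up to an integer, and let a draw be void with the leftover probability. Abort if a total weight exceeds $8s2^n$, an event already charged in (6). Resampling stays unbiased, all resampled weights lie in $K^{-1}\mathbb Z$, and the variance bound in Lemma 2 grows by only a constant factor.
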